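# On the Inherent Privacy of Forward-Difference Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods search along random directions, and one may hope that this randomness protects the training data. Gupta, Razaviyayn and Sharan (2025) proved that in general it does not, by arguments that treat central and forward differences alike. We show that the two estimators behave in opposite ways on smooth, uniformly strongly convex objectives. With central differences, the privacy loss of the final iterate can grow at least linearly in the number of steps. With forward differences and a small step size, the final iterate is differentially private after a burn-in, uniformly in the number of steps. The method needs no added noise, no clipping and no secret initialization. We determine its Gaussian privacy parameter up to a factor $1+3/d$ in the small-step limit. For a fixed condition number, its excess risk is optimal among all private algorithms up to logarithmic factors.

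## 1 Introduction

Zeroth-order (ZO) methods train a model from loss values alone, which makes them attractive when backpropagation does not fit in memory (Malladi et al., 2023). Their differentially private (DP) versions add noise to each gradient estimate. Since the estimates are already random, Tang et al. (2024) and Zhang et al. (2024) asked whether the added noise is needed.

Gupta et al. (2025) gave counterexamples for broad classes of oracles. These classes contain both standard two-point estimators: the central difference (SPSA) and the forward difference (FD). The two have the same mean, and FD has an extra curvature term that is usually regarded as a defect. In each counterexample, however, one dataset has a loss that vanishes identically, so there is no curvature to see. Weight decay rules this out, which suggests the following question.

> **Question:** *If every dataset gives a strongly convex objective, can the choice between a central and a forward difference decide whether ZO gradient descent is private?*

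It can. Our **contributions** are as follows.

1. We show that SPSA remains non-private on strongly convex losses, even with a hidden random initialization (Theorem 3.1).
2. We prove that unmodified FD descent, with one direction per step, has a private final iterate on all datasets (Theorem 4.2). The leading constant is sharp up to a factor $1+3/d$, and the intermediate iterates must stay hidden (Propositions 4.3 and 4.4).
3. We show that tuning the step size and smoothing radius gives the minimax private excess risk, up to logarithmic factors at a fixed condition number. These factors disappear when the data contribute little to the trace of the Hessian (Corollary 4.6).

### 1.1 Related Work and Existing Results

**ZO Optimization.** The FD method studied here is that of Nesterov and Spokoiny (2017). Song et al. (2026, Appendix B.1) observe that on quadratics it has a covariance floor that the central estimator lacks. We turn this floor into a privacy guarantee.

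**Privacy with Hidden Iterates.** When Gaussian noise is added, hiding the iterates improves privacy (Feldman et al., 2018; Chourasia et al., 2021; Altschuler and Talwar, 2022). Bok et al. (2024) found the exact guarantee for strongly convex losses, and Chien et al. (2025) treat ZO descent with added noise.

Our proof borrows coupling by change of measure (Arnaudon et al., 2006), the geometric shift schedule of Bok et al., and the separate treatment of the final step (Altschuler and Chewi, 2024). Its marking argument is a form of Nummelin's (1978) splitting. The difficulty here is that the noise is non-Gaussian, depends on the data, and can have an unbounded density.

**Inherent Privacy.** Blocki et al. (2012) showed that random projections are private when the input has large singular values. Gratton et al. (2020) argue that a ZO method is inherently private, using a Gaussian approximation whose error is not included in the guarantee. Hu et al. (2026) prove privacy of Wishart projections for well-aligned unit vectors. Wang and Tang (2026) prove privacy of a directional-derivative estimator when neighbouring gradients are close relative to their size.

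The last two conditions fail at a minimizer, which is where our analysis takes place. We know of no earlier worst-case privacy guarantee with near-optimal risk for unmodified two-point ZO gradient descent.

## 2 Problem Setting and Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, and $\Pi_{\mathcal C}$ for projection onto $\mathcal C$. The vectors $Z,Z_0,Z_1,\dots$ are independent with law $\mathcal N(0,I_d)$. The letters $c,C$ denote positive universal constants that may change between lines.

**ZO Gradient Descent.** For a smoothing radius $\xi>0$, the two estimators are
$$\mathrm{SPSA}(f,w;z)=\frac{f(w+\xi z)-f(w-\xi z)}{2\xi}\,z,\qquad \mathrm{FD}(f,w;z)=\frac{f(w+\xi z)-f(w)}{\xi}\,z .$$

> **Algorithm 1.** Given a dataset $X$, a start $w_0$, a step size $\eta$, a closed convex set $\mathcal C$ and an estimator $\mathcal E$, set
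> $$w_{t+1}=\Pi_{\mathcal C}\big(w_t-\eta\,\mathcal E(\mathcal L(\cdot;X),w_t;Z_t)\big),\qquad t=0,\dots,T-1.$$
> Release only $w_T$.

**Problem Setting.** Datasets have $n$ records, and two are neighbours if they differ in one record.

**Assumption 2.1.** The following hold for all neighbours $X,X'$.

1. $\mathcal L(\cdot;X)$ is $C^2$ on $\mathbb R^d$, with $\mu I\preceq\nabla^2\mathcal L\preceq\kappa\mu I$.
2. $|\nabla\mathcal L(w;X)-\nabla\mathcal L(w;X')|\le 2L/n$ for all $w$.
3. The unconstrained minimizer $w_X^*$ satisfies $|w_0-w_X^*|\le R$, and $\mathcal C$ contains the ball of radius $2\xi\sqrt{\kappa d}$ around it.

We also fix $\omega\in[0,\kappa-1]$ such that $\operatorname{tr}\nabla^2\mathcal L\le(1+\omega)\mu d$ everywhere.

The standard case is $\mathcal L(w;X)=\frac1n\sum_i\ell(w;X_i)+\frac\mu2|w|^2$, with $\ell$ convex, $L$-Lipschitz and $C^2$ with bounded Hessian. One can then take $w_0=0$, $R=L/\mu$, and $\mathcal C$ equal to $\mathbb R^d$ or a large enough ball. Logistic regression with features in the unit ball has $\kappa=1+1/(4\mu)$ and $\omega=1/(4\mu d)$.

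**Example 2.2.** Let $\ell(w;x)=-\langle x,w\rangle$ with $|x|\le L$, so that $\kappa=1$ and $\omega=0$. Let $X^\pm$ consist of $n-1$ zero records and the record $\pm L\mathbf e_1$. Up to a constant, $\mathcal L(w;X^\pm)=\frac\mu2|w\mp b|^2$, where $b=L\mathbf e_1/(\mu n)$.

**Definition 2.3.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(X)\in S]\le e^\varepsilon\,\mathbb P[\mathcal A(X')\in S]+\delta$ for all neighbours $X,X'$ and all measurable $S$.

For $G\sim\mathcal N(0,1)$, put
$$\delta_\rho(\varepsilon)=\mathbb E\big(e^{\rho G-\rho^2/2}-e^\varepsilon\big)_+\le\mathbb P[G\ge\varepsilon/\rho-\rho/2].$$
This is the exact privacy curve of the Gaussian mechanism whose sensitivity is $\rho$ standard deviations. Half-spaces attain it (Dong et al., 2022).

## 3 Privacy of Central Differences

We first check that strong convexity alone does not give privacy.

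**Theorem 3.1.** *Run Algorithm 1 with SPSA on Example 2.2, with any $\xi$, with $\eta\mu\le1/(d+2)$, and with $\pm b\in\mathcal C$. Let $w_0$ be random, independent of the data and directions, and square integrable. If $w_T$ is $(\varepsilon,1/2)$-DP, then*
$$\varepsilon\ge\eta\mu T-\ln\big(4\,\mathbb E(1+n\mu|w_0|/L)^2\big).$$

*Proof.* Put $h=\eta\mu$. On $X^\pm$ the estimate equals $\mu ZZ^\top(w\mp b)$, and
$$\mathbb E|(I-hZZ^\top)u|^2=(1-2h+(d+2)h^2)|u|^2\le e^{-h}|u|^2.$$
Projection does not increase the distance to $\pm b$. By Markov's inequality, the sign of the first coordinate of $w_T$ identifies the dataset, except with probability $\alpha=e^{-hT}\mathbb E(1+|w_0|/|b|)^2$. Privacy forces $1-\alpha\le e^\varepsilon\alpha+1/2$, so $e^\varepsilon\ge1/(4\alpha)$. ∎

On the same example, FD returns $\mu ZZ^\top(w\mp b)+\frac{\mu\xi}2|Z|^2Z$. The second term survives at the minimizer, and its coordinates have size about $\mu\xi d/2$.

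## 4 Privacy of Forward Differences

For a general loss, the extra term depends on both the iterate and the data.

> *Is this term as effective as independent Gaussian gradient noise with standard deviation $\mu\xi d/2$?*

The starting point is that translating the search direction by $v$ moves the mean estimate along $v$. Strong convexity bounds the gain from below.

**Lemma 4.1.** *Let $f=\mathcal L(\cdot;X)$ and $f_\xi(w)=\mathbb Ef(w+\xi Z)$. For all $w,v$,*
$$\mathbb E\,\mathrm{FD}(f,w;Z+v)=\nabla f_\xi(w+\xi v)+s\,v,\qquad \frac{\mu\xi d}2\le s-\langle\nabla f(w),v\rangle\le\frac{\kappa\mu\xi(d+|v|^2)}2 .$$

*Proof.* Gaussian integration by parts gives the identity with $s=(f_\xi(w+\xi v)-f(w))/\xi$. Taylor's theorem gives the bounds. ∎

**Theorem 4.2.** *There is a universal constant $C_0$ with the following property. Run Algorithm 1 with FD under Assumption 2.1, and put*
$$\rho=\frac{4\sqrt2\,L}{n\mu\xi d\sqrt{\eta\mu}}.$$
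*Suppose that some $p\ge\max\{C_0,\kappa,\rho,\ln\frac1{\eta\mu},\ln\frac R\xi\}$ satisfies*
$$\eta\mu\le\frac1{p^{C_0}d^2},\qquad T\ge\frac{C_0\,p}{\eta\mu}.$$
*Then for every $\varepsilon\ge0$, the output $w_T$ is $\big(\varepsilon+\rho/p,\ \delta_{(1+1/p)\rho}(\varepsilon)+e^{-p}\big)$-DP.*

*Proof.* The full proof is in Appendix B. (Sketch) We translate the directions of one run so that, by Lemma 4.1, it drifts towards the run on the neighbouring dataset. The translations have total squared length about $\rho^2$, which accounts for the Gaussian curve. A small gap remains. We close it by a change of variables at one of the last few steps, chosen to avoid the singularities of $z\mapsto\mathrm{FD}(f,w;z)$. ∎

We make three observations.

1. With $\sigma=\mu\xi d/2$, we have $\rho=\frac{2L}{n\sigma}\sqrt{2/(\eta\mu)}$. To leading order, this is the exact long-run parameter of gradient descent with added $\mathcal N(0,\sigma^2I)$ gradient noise (Bok et al., 2024). It does not involve $\kappa$.
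2. Both SPSA and FD are zero-preserving and anti-concentrated in the sense of Gupta et al. Their first open problem asks whether their random-initialization lower bound extends to strongly convex losses. At a fixed $\delta\in(e^{-p},1/2]$, the privacy loss can diverge with $T$ for SPSA, but stays bounded for FD. So the answer depends on the estimator.
3. The start may be public. A data-independent random start is covered by conditioning, after adding to $\delta$ the probability that it violates the bound $R$.

The next two results, proved in Appendix C, show that the constant in $\rho$ and the hiding of the iterates are both needed.

**Proposition 4.3.** *In Example 2.2 with FD, take $\mathcal C=\mathbb R^d$ and $w_0=0$. Let $\eta\to0$ and $\eta T\to\infty$, choosing $\xi$ to keep $\rho$ fixed. If $w_T$ is $(\varepsilon,\delta)$-DP along this sequence, then $\delta\ge\delta_{\rho'}(\varepsilon)$, where*
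$$\rho'=\frac{\rho\,d}{\sqrt{(d+2)(d+4)}}\ge\frac{\rho}{1+3/d}.$$

**Proposition 4.4.** *In Example 2.2 with FD, take $\mathcal C=\mathbb R^d$, $w_0=0$ and $d\ge C$. Under the hypotheses of Theorem 4.2, the laws of $(w_0,\dots,w_T)$ on $X^+$ and $X^-$ have total variation distance at least $1-e^{-c\rho^2d}-e^{-p}$.*

In high dimension the trajectory therefore reveals the record, although its endpoint is private. In particular, Theorem 4.2 cannot be obtained by composing guarantees for single steps.

Finally, the same runs are accurate.

**Theorem 4.5.** *Under the hypotheses of Theorem 4.2,*
$$\mathbb E\mathcal L(w_T;X)-\mathcal L(w_X^*;X)\le C\,\frac{dL^2}{\mu n^2\rho^2}\Big(1+\frac{\omega}{\eta\mu d^2}\Big).$$

The proof is in Appendix C.

**Corollary 4.6.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. With $C$ large enough, set*
$$p=C\Big(\kappa+\ln\frac d\delta+\ln\big(1+\tfrac{n\mu R}L\big)\Big),\quad \eta=\frac1{\mu d^2p^{C_0}},\quad \xi=\frac{32L\sqrt{2p^{C_0}\ln(2/\delta)}}{n\mu\varepsilon}.$$
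*Under Assumption 2.1, for every $T\ge C_0d^2p^{C_0+1}$, Algorithm 1 with FD is $(\varepsilon,\delta)$-DP and has expected excess risk*
$$O\Big(\frac{dL^2\ln(1/\delta)}{\mu n^2\varepsilon^2}\,\big(1+\omega p^{C_0}\big)\Big).$$

*Proof.* These choices give $\rho=\varepsilon/(8\sqrt{\ln(2/\delta)})$ and satisfy the hypotheses of Theorem 4.2. Apply that theorem with $\varepsilon/2$. We have $\rho/p\le\varepsilon/2$ and $e^{-p}\le\delta/2$, and
$$\delta_{(1+1/p)\rho}(\varepsilon/2)\le\mathbb P\big[G\ge\sqrt{2\ln(2/\delta)}\big]\le\delta/2.$$
Theorem 4.5 gives the risk. ∎

For $\delta=o(1/n)$, every $(\varepsilon,\delta)$-DP algorithm has worst-case risk $\Omega\big(\frac{L^2}\mu\min\{1,\frac d{n^2\varepsilon^2}\}\big)$ on the loss of Example 2.2 (Bassily et al., 2014). The factor $\ln(1/\delta)$ is also needed when $\delta=n^{-a}$ with $a>1$ (Steinke and Ullman, 2016). So in the nontrivial range, the corollary is optimal up to logarithms for fixed $\kappa$. It is optimal up to a constant when $\omega\le p^{-C_0}$, which holds in high dimension if the Hessian of $\ell$ has bounded trace and $\mu$ is fixed.

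## 5 Conclusion and Open Problems

On smooth strongly convex losses, the curvature error of a forward difference can replace added Gaussian noise. Our bounds are not practical calibrations: we have not optimized $C_0$, and the step size depends polynomially on $\kappa$. Three questions remain.

1. Does the guarantee survive at step sizes of order $1/d$, rather than $1/d^2$?
2. Does it extend to nonsmooth losses, or to constraints that are active at the minimizer?
3. Can the factor $1+\omega p^{C_0}$ be replaced by a function of $\kappa$ alone?

## A Useful Inequalities

**Lemma A.1** (Gaussian concentration). *If $F$ is 1-Lipschitz, then $\mathbb P[F(Z)\ge\mathbb EF(Z)+t]\le e^{-t^2/2}$. Also, $\sqrt d-1\le\mathbb E|Z|\le\sqrt d$ and $\|Z\|_q\le C\sqrt{qd}$.*

**Lemma A.2** (Ricard and Xu, 2016; see also Huang et al., 2022). *If $q\ge2$ and the random vectors $A,M$ satisfy $\mathbb E[M\mid A]=0$, then $\|A+M\|_q^2\le\|A\|_q^2+(q-1)\|M\|_q^2$.*

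**Lemma A.3** (Smith and Thakurta, 2022; Koskela et al., 2022). *Let $v_t$ be a measurable function of $Z_0,\dots,Z_{t-1}$, with $\sum_{t<N}|v_t|^2\le\rho^2$ always. For every measurable $F$ with values in $[0,1]$,*
$$\mathbb EF\big((Z_t+v_t)_{t<N}\big)\le e^\varepsilon\,\mathbb EF\big((Z_t)_{t<N}\big)+\delta_\rho(\varepsilon).$$

*Proof.* Append a step so that the sum equals $\rho^2$. By induction, $v_t$ is also a function of the earlier shifted vectors. The shifted sequence therefore has density $e^{\Lambda-\rho^2/2}$ with respect to the standard Gaussian, where $\Lambda=\sum_t\langle v_t,z_t\rangle$. Under the standard Gaussian, successive conditioning gives $\mathbb Ee^{s\Lambda}=e^{s^2\rho^2/2}$, so $\Lambda\sim\mathcal N(0,\rho^2)$. The definition of $\delta_\rho$ finishes the proof. ∎

## B Proof of Theorem 4.2

### B.1 Normalization

Fix neighbours $X,X'$. Put $x=w/\xi$ and $f(x)=\mathcal L(\xi x;X)/(\mu\xi^2)$, and rescale $\mathcal C$ likewise. Primes denote the same objects for $X'$, never derivatives. Write
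$$h=\eta\mu,\qquad\nu=hd^2,\qquad\Delta=\frac{2L}{n\mu\xi}=\rho\sqrt{\nu/8},\qquad\phi_x(z)=f(x+z)-f(x).$$
Then $I\preceq\nabla^2f\preceq\kappa I$, $|\nabla f'-\nabla f|\le\Delta$, and $e^{-p}\le\nu\le p^{-C_0}$. The iteration becomes
$$x_{t+1}=\Pi_{\mathcal C}\big(x_t-h\phi_{x_t}(Z_t)Z_t\big).$$

**Convention.** We write $A\lesssim B$ if $A\le p^cB$ for a universal $c$ that does not depend on $C_0$. We choose $C_0$ last. Any quantity $\lesssim\sqrt\nu$, such as $\Delta$, is then smaller than any prescribed negative power of $p$.

Set $q=p^3$ and $\gamma=1/(10p)$. By Markov's inequality,
$$\mathbb P\big[|Y|>(1+\gamma)\|Y\|_q\big]\le e^{-p^2/20}.\tag{1}$$

Let $\bar f(x)=\mathbb Ef(x+Z)$, and let $\bar x$ be its minimizer. Smoothing preserves the Hessian and sensitivity bounds. Since $\bar f(x)-f(x)=\frac12\int_0^1\mathbb E\operatorname{tr}\nabla^2f(x+\sqrt tZ)\,dt$,
$$d/2\le\bar f-f\le(1+\omega)d/2.\tag{2}$$
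Hence $f(\bar x)-\min f\le\omega d/2$, so $\bar x$ is within $\sqrt{\kappa d}$ of the minimizer of $f$. Therefore $\mathcal C$ contains the ball of radius $\sqrt d$ around $\bar x$, and $|x_0-\bar x|^2\le e^{3p}d$.

We repeatedly use
$$|\nabla\phi_x(z)|\le\kappa\big(|x-\bar x|+\sqrt d+|z|\big),\qquad|\nabla\phi'_y(z)-\nabla\phi_x(z)|\le\Delta+\kappa|y-x|.\tag{3}$$
Since $\phi_x(0)=\phi'_y(0)=0$, the same bounds multiplied by $|z|$ hold for $|\phi_x(z)|$ and $|\phi'_y(z)-\phi_x(z)|$.

**Lemma B.1.** *For all $t$, $\|x_t-\bar x\|_q^2\le e^{-ht}|x_0-\bar x|^2+p^c\nu d$. In particular, $\|x_t-\bar x\|_q^2\lesssim\nu d$ for $t\ge4p/h$.*

*Proof.* Let $a_t=\|x_t-\bar x\|_q$. Projection does not increase the distance to $\bar x$. Before projection, the conditional mean of $x_{t+1}-\bar x$ is $x_t-\bar x-h\nabla\bar f(x_t)$, whose norm is at most $(1-h)|x_t-\bar x|$. By (3), the centred part has $L^q$ norm $\lesssim hd(a_t+\sqrt d)$. Lemma A.2 gives
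$$a_{t+1}^2\le(1-h)^2a_t^2+p^ch\nu(a_t^2+d)\le(1-h)a_t^2+p^ch\nu d.$$
Iterate this inequality. ∎

### B.2 Steering the Two Runs Together

**Lemma B.2.** *There are an integer $m$ with $240p\le m\lesssim1$, and shifts $v_t$ depending on $Z_0,\dots,Z_{t-1}$, with the following properties. Put $N=T-m$, and let $y_t$ be the run on $f'$ from $x_0$ with directions $Z_t+v_t$. Then $\sum_{t<N}|v_t|^2\le(1+1/p)^2\rho^2$ always. With probability at least $1-e^{-2p}$,*
$$|x_N-\bar x|\le\sqrt d/2,\qquad|y_N-x_N|\lesssim hd\Delta.$$

*Proof.* We fix $m$ in Step 4. The exponents in Steps 1–3 do not depend on it.

**Step 1: the schedule.** Let $W=\lceil p/h\rceil$, $t_0=T-W\ge4p/h$ and $\vartheta=1-h$. Define the target distances
$$D_t=\Delta\quad(t\le t_0),\qquad D_t=\Delta\,\frac{1-\vartheta^{T-t}}{1-\vartheta^W}\quad(t\ge t_0).$$
For $t<N$, define $\lambda_t$ and $\tau_t=h+\lambda_t$ by
$$D_{t+1}=(1-\tau_t)D_t+h\Delta.$$
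Then $\lambda_t=0$ for $t<t_0$. For $t\ge t_0$ and $j=T-t$, direct calculation gives
$$0\le\lambda_tD_t=\frac{h\Delta(\vartheta^{j-1}+\vartheta^j-\vartheta^W)}{1-\vartheta^W}\le\frac{h(2-h)\Delta\,\vartheta^{j-1}}{1-\vartheta^W}.\tag{4}$$
We have $1-\vartheta^j\ge jh\vartheta^{j-1}$ and $\vartheta^W\le e^{-p}$. Hence, for all $t<N$,
$$\lambda_t\le\frac2{T-t}\le\frac2m,\qquad h\Delta\le\tau_tD_t\le3h\Delta,\qquad D_{t+1}\ge D_t/2.\tag{5}$$

**Step 2: the shifts.** Put $e_t=y_t-x_t$, $c_t=2(1+\gamma)\lambda_t/(hd)$ and $u_t=c_te_t$. Let $\zeta$ be the first $t\in[t_0,N)$ at which one of the following fails, with $\zeta=N$ if none does:
$$|x_t-\bar x|\le\sqrt d,\qquad|e_t|\le1,\qquad|u_t|\le p^{-3},\qquad\sum_{i\le t}|u_i|^2\le(1+1/p)^2\rho^2.\tag{6}$$
Set $v_t=u_t\mathbf 1\{t<\zeta\}$. This depends only on the past and obeys the required budget.

**Step 3: one iteration.** Condition on the past, with $t<\zeta$. Projection is nonexpansive, so $|e_{t+1}|\le|\tilde e|$, where
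$$\tilde e=e_t-h\big[\phi'_{y_t}(Z_t+v_t)(Z_t+v_t)-\phi_{x_t}(Z_t)Z_t\big].$$
By Lemma 4.1, the conditional mean of $\tilde e$ is
$$\big(I-h(1+c_t)A-hsc_tI\big)e_t-h(\nabla\bar f'-\nabla\bar f)(x_t),$$
where $I\preceq A\preceq\kappa I$ is the average Hessian of $\bar f'$ between $x_t$ and $y_t+v_t$.

If $t\ge t_0$, then (3) and (6) give $|\nabla f'(y_t)|\le4p\sqrt d$. Since $|v_t|\le p^{-3}$, Lemma 4.1 gives $\frac d{2(1+\gamma)}\le s\le2pd$. The eigenvalues of $h(1+c_t)A+hsc_tI$ therefore lie between $\tau_t$ and $hp+12p\lambda_t\le1$. The same holds for $t<t_0$, where $c_t=0$. So the conditional mean has norm at most $(1-\tau_t)|e_t|+h\Delta$.

For the centred part, add and subtract $\phi'_{y_t}(Z_t)Z_t$ in the bracket. Whenever $v_t\ne0$, the map $z\mapsto\phi'_{y_t}(z)z$ has derivative of norm $\lesssim d+|z|^2$. Together with (3), this bounds the conditional $L^q$ norm of the centred part by
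$$p^chd\big(|v_t|+|e_t|+\Delta\big)\lesssim(\lambda_t+hd)|e_t|+hd\Delta.$$

Let $r_t=\|e_t\mathbf 1\{t\le\zeta\}\|_q$. The event $\{t+1\le\zeta\}=\{t<\zeta\}$ is determined by the past. So Lemma A.2 gives, for some $P=p^c\ge1$,
$$r_{t+1}^2\le\big((1-\tau_t)r_t+h\Delta\big)^2+P\big[(\lambda_t^2+h\nu)r_t^2+h\nu\Delta^2\big].\tag{7}$$

**Step 4: solving the recursion.** Take $m=\lceil24P/\gamma\rceil$. Then $240p\le m<W$ and $2P(\lambda_t^2+h\nu)\le\gamma\tau_t/6$. Put $Q_t=r_t^2/D_t$ and $B=4P\nu\Delta$.

By Cauchy–Schwarz, the first term in (7) is at most $D_{t+1}\big((1-\tau_t)Q_t+h\Delta\big)$. By (5), $1/D_{t+1}\le2/D_t\le2\tau_t/(h\Delta)$. Hence
$$Q_{t+1}\le(1-\tau_t)Q_t+h\Delta+\tfrac\gamma6\tau_tQ_t+\tfrac12\tau_tB.$$

We claim that $Q_t\le(1+\gamma)D_t+B$. This holds at $t=0$, since $Q_0=0$. If it holds at $t$, then $\tau_tD_t\le3h\Delta$ gives
$$Q_{t+1}\le(1+\gamma)(D_{t+1}-h\Delta)+h\Delta+\gamma h\Delta+B=(1+\gamma)D_{t+1}+B.$$
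Thus
$$r_t^2\le(1+\gamma)D_t^2+BD_t\qquad(t\le N).\tag{8}$$

**Step 5: stopping is unlikely.** By (5), (8) and $D_N\le2mh\Delta$,
$$r_t\le2\Delta,\qquad c_tr_t\lesssim\Delta,\qquad r_N\lesssim hd\Delta.\tag{9}$$
By (4), (5) and $W\le2pe^p$,
$$\sum_t\lambda_t^2D_t^2\le(1+\gamma)\,2h\Delta^2,\qquad\sum_t\lambda_t^2D_t\le3h\Delta\sum_{j\le W}\frac2j\lesssim h\Delta.$$
So (8) gives $\sum_t\lambda_t^2r_t^2\le(1+\gamma)^3\,2h\Delta^2$. Minkowski's inequality in $L^{q/2}$ now yields
$$\Big\|\Big(\sum_{t<N}|u_t|^2\mathbf 1\{t\le\zeta\}\Big)^{1/2}\Big\|_q^2\le\sum_tc_t^2r_t^2\le(1+\gamma)^5\rho^2.\tag{10}$$

Apply (1) to Lemma B.1, (9) and (10), noting that $(1+\gamma)^{7/2}\le1+1/p$. An early stop, or a failure of either final bound, requires one of at most $3W+3$ events. Each has probability at most $e^{-p^2/20}$, so the total is at most $e^{-2p}$. ∎

### B.3 Closing the Remaining Gap

**Lemma B.3.** *Let $m$ be as above, $|x-\bar x|\le\sqrt d/2$ and $|y-x|\lesssim hd\Delta$. For measurable $S$, let $\pi(x)$ be the probability that $m$ steps on $f$ from $x$ end in $S$. Define $\pi'(y)$ likewise for $f'$. Then*
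$$\pi(x)\le e^{\rho/p}\pi'(y)+e^{-2p}.$$

*Proof.* Label the directions $Z_1,\dots,Z_m$.

**Step 1: removing the projection.** Call $z$ *short* if $|z|\le\sqrt d+p$. All the directions are short except with probability $me^{-p^2/2}\le e^{-4p}$. Within distance $\sqrt d$ of $\bar x$, a step with a short direction has length $\lesssim hd^{3/2}\le\nu$.

With short directions, both runs therefore stay within distance $\lesssim\nu$ of $x$ and are never projected. We drop the projection, which changes $\pi$ and $\pi'$ by at most $e^{-4p}$.

**Step 2: choosing a step.** Write $\nabla f(x)=|\nabla f(x)|\,\hat g$ with $|\hat g|=1$. Independently mark each step $i$ with probability $\chi(Z_i)$, where
$$\chi(z)=\min\{1,\exp(p^2(\langle\hat g,z\rangle-2))\}.$$
Since $\mathbb E\chi(Z)>1/50$, some step is marked except with probability $e^{-4p}$.

Let $J$ be the last marked step. Condition on all the marks and on $(Z_i)_{i\ne J}$, and suppose these directions are short. Then $Z_J$ has density proportional to $\chi(z)e^{-|z|^2/2}$. We use this same conditioning for both runs. The space
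$$V=\operatorname{span}\big(\{y-x\}\cup\{Z_i:i\ne J\}\big)$$
is now fixed and has dimension at most $m$.

**Step 3: undoing the other steps.** Let $\Gamma_z(w)=w-h\phi_w(z)z$. For short $z$, its derivative is within $h\kappa|z|^2\le1/(2m)$ of the identity, so $\Gamma_z$ is a diffeomorphism of $\mathbb R^d$. Compositions of at most $m$ such maps are 2-Lipschitz, as are their inverses. Moreover,
$$|\Gamma'_z-\Gamma_z|\lesssim hd\Delta,\qquad\det D\Gamma_z(w)=1-h\langle z,\nabla f(w+z)-\nabla f(w)\rangle.\tag{11}$$

Let $a,a'$ be the positions of the two runs before step $J$. Let $H,H'$ be the compositions of their steps after $J$. Write $\phi=\phi_a$, $\phi'=\phi'_{a'}$, $U(z)=\phi(z)z$ and $U'(z)=\phi'(z)z$. The outputs for directions $z,z'$ at step $J$ are $H(a-hU(z))$ and $H'(a'-hU'(z'))$. They agree exactly when $U'(z')=\Theta(U(z))$, where $\Theta$ is the diffeomorphism
$$\Theta(Y)=\big(a'-H'^{-1}(H(a-hY))\big)/h.$$

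By (11), $|a'-a|\lesssim hd\Delta$. For any $w$, the point $w'=H'^{-1}(H(w))$ satisfies $|w'-w|\le2|H(w)-H'(w)|\lesssim hd\Delta$. Their subsequent trajectories also stay within distance $\lesssim hd\Delta$. So corresponding determinants in (11) are at least $1/2$ and differ by $\lesssim\Delta$. Finally, $\Gamma_z$ and $\Gamma'_z$ move points only along $z$. These facts give
$$\Theta(Y)-Y\in V,\qquad|\Theta(Y)-Y|\lesssim d\Delta,\qquad|\ln\det D\Theta(Y)|\lesssim\Delta.\tag{12}$$

**Step 4: inverting the estimator.** On each ray from the origin, $\phi$ is strongly convex and starts at zero. It is therefore positive exactly on a half-line, and there $\langle z,\nabla\phi(z)\rangle\ge\phi(z)$. So $U$ is a ray-preserving diffeomorphism from $\{\phi>0\}$ onto $\mathbb R^d\setminus\{0\}$, with
$$\det DU(z)=\Big(\frac{|U(z)|}{|z|}\Big)^dk(z),\qquad k(z)=1+\frac{\langle z,\nabla\phi(z)\rangle}{\phi(z)}\ge2.\tag{13}$$
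Along a ray, $k$ is the derivative of $\ln|U|$ with respect to $\ln|z|$. The same statements hold for $U'$.

Define
$$\Omega=\big\{z:\ \langle\hat g,z\rangle>1,\ \ \big||z|-\sqrt d\big|<p,\ \ |\Pi_Vz|<\sqrt m+p\big\}.$$
By Lemma A.1, the conditional probability that $Z_J\notin\Omega$ is at most $50(e^{-p^2}+3e^{-(p-1)^2/2})\le e^{-4p}$.

Fix $z\in\Omega$ and put $r=|z|$. Then $r>1$ and $\sqrt d\lesssim r\lesssim\sqrt d$. Since $\langle\nabla f(x),z\rangle\ge0$,
$$\phi(z)\ge r^2/2-\kappa|a-x|\,r\ge r^2/4.$$
Let $Y=U(z)$ and $Y'=\Theta(Y)$. By (12), $|Y'-Y|/|Y|\lesssim\Delta/\sqrt d$, so $Y'\ne0$. Let $z'=\Psi(z)$ be the unique point of $\{\phi'>0\}$ with $U'(z')=Y'$, and put $r'=|z'|$. The map $\Psi$ is $C^1$ and injective on $\Omega$, and it matches the outputs of the two runs.

**Step 5: comparing densities.** Because $Y'-Y\in V$ and $Y$ is parallel to $z$,
$$\Big|\frac{|Y'|^2}{|Y|^2}-1\Big|\le2\,\frac{|\Pi_Vz|}r\,\frac{|Y'-Y|}{|Y|}+\frac{|Y'-Y|^2}{|Y|^2}\lesssim\frac\Delta d.\tag{14}$$
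On the ball of radius $2r$, (3) gives $|\nabla\phi|\lesssim\sqrt d$ and $|\nabla\phi'-\nabla\phi|\lesssim\Delta$.

The point $\tilde z=rY'/|Y'|$ satisfies $|\tilde z-z|\lesssim\Delta$, so $|\phi'(\tilde z)-\phi(z)|\lesssim\sqrt d\,\Delta$. Hence $\phi'(\tilde z)>0$ and $\big|\ln(|U'(\tilde z)|/|Y'|)\big|\lesssim\Delta/\sqrt d$. The points $\tilde z$ and $z'$ lie on the same ray, and $k'\ge2$ between them. Therefore
$$|\ln(r'/r)|\lesssim\Delta/\sqrt d,\qquad|z'-z|\lesssim\Delta.\tag{15}$$

By (13),
$$\ln\frac{\chi(z')e^{-r'^2/2}\det D\Psi(z)}{\chi(z)e^{-r^2/2}}=\ln\det D\Theta(Y)+\ln\frac{\chi(z')}{\chi(z)}+\ln\frac{k(z)}{k'(z')}+d\ln\frac{|Y|}{|Y'|}+\int_r^{r'}(d-s^2)\frac{ds}s.$$
Each of the five terms is $\lesssim\Delta$ in absolute value.

- The first is bounded in (12).
- The second follows from (15), since $\ln\chi$ is $p^2$-Lipschitz.
- For the third, $k$ is the ratio of $\phi+\langle z,\nabla\phi\rangle$ to $\phi$. Both are at least $r^2/4$. By (3) and (15), both change by $\lesssim\sqrt d\,\Delta$ on passing to primed quantities.
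- The fourth follows from (14).
- The fifth follows from (15), since $|d-s^2|\lesssim\sqrt d$ on the interval.

As $\Delta=\rho\sqrt{\nu/8}$, the sum is at least $-\rho/p$.

Now change variables by $\Psi$. The conditional probability that $Z_J\in\Omega$ and the first run ends in $S$ is at most $e^{\rho/p}$ times the conditional probability that the second run ends in $S$. Average over the conditioning. Since $e^{\rho/p}\le e$, the discarded events contribute at most $7e^{-4p}\le e^{-2p}$. ∎

### B.4 Conclusion of the Proof

By the Markov property and Lemmas B.2 and B.3,
$$\mathbb P[x_T\in S]=\mathbb E\pi(x_N)\le\mathbb E\min\{1,e^{\rho/p}\pi'(y_N)\}+2e^{-2p}.$$
The point $y_N$ is a fixed function of the shifted directions. The same function of the unshifted directions is the true iterate $x'_N$ on $X'$. Lemma A.3 therefore gives
$$\mathbb P[x_T\in S]\le e^{\varepsilon+\rho/p}\,\mathbb P[x'_T\in S]+\delta_{(1+1/p)\rho}(\varepsilon)+e^{-p}.\qquad∎$$

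## C Remaining Proofs of Section 4

We keep the normalization of Appendix B. Example 2.2 becomes $f(x)=\frac12|x-\bar x|^2$ with $\bar x=\pm\frac\Delta2\mathbf e_1$.

### C.1 Proof of Proposition 4.3

Here $d$ is fixed and $\Delta=\rho d\sqrt{h/8}$. The error $u_t=x_t-\bar x$ obeys
$$u_{t+1}=(1-h)u_t-\tfrac h2|Z_t|^2Z_t-h(Z_tZ_t^\top-I)u_t.$$
For small $h$ this gives $\mathbb E|u_{t+1}|^2\le(1-h)\mathbb E|u_t|^2+O(h^2)$. Since $|u_0|^2=O(h)$, we have $\sup_t\mathbb E|u_t|^2=O(h)$.

Unroll the recursion. The initial term is $o(\sqrt h)$. The last terms are martingale differences, and their weighted sum has $L^2$ norm $O(h)$. The vectors $|Z_t|^2Z_t$ are independent and centred, with covariance $(d+2)(d+4)I$. Lyapunov's central limit theorem gives
$$x_T/\sqrt h\ \Rightarrow\ \mathcal N\Big(\pm\frac{\rho d}{2\sqrt8}\,\mathbf e_1,\ \frac{(d+2)(d+4)}8I\Big).$$
The two means are $\rho'$ standard deviations apart. Pass to the limit in the DP inequality on the half-space attaining $\delta_{\rho'}(\varepsilon)$. ∎

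### C.2 Proof of Proposition 4.4

Consecutive iterates reveal $Y=\phi_x(Z)Z$. Fix $|x|\le\sqrt d$, and generate $Y$ under $X^+$ from $Z=r\theta$ with $|\theta|=1$. Consider the event
$$r\ge\sqrt d+1,\qquad|\theta_1|\ge1/\sqrt d,\qquad|\langle x,\theta\rangle|\le3.$$
It has probability at least $c$ for large $d$. Indeed, $r$ and $\theta$ are independent, and the first condition has positive limiting probability. The second has limiting probability above $0.3$, and the third fails with probability at most $1/9$.

On this event, put $g^\pm=\langle x,\theta\rangle\mp\Delta\theta_1/2\in[-4,4]$. The preimages of $Y$ under $X^\pm$ are the points $s\theta$ with $s^2(g^\pm+s/2)=|Y|$. Since $|Y|\ge d^{3/2}/4$, the equation $s^2(g+s/2)=|Y|$ has a unique real solution for each $|g|\le4$, and $ds/dg=-\frac23+O(d^{-1/2})$.

By (13), the density at $Y$ is $s^de^{-s^2/2}/k$ times a factor independent of $g$, where $k=3-2g/(2g+s)$. For $g$ between $g^+$ and $g^-$ we have $s\ge\sqrt d+1-\Delta$. So the derivative of the log-density in $g$ is
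$$(d/s-s)\,\frac{ds}{dg}+O(d^{-1/2})\ge\frac12.$$
The two log-densities thus differ by at least $\Delta/(2\sqrt d)$ on an event of probability at least $c$. Hence the Hellinger affinity $\int\sqrt{dP^+dP^-}$ of the two transition laws from $x$ is at most $1-c\Delta^2/d$.

Consider the first $\lceil1/h\rceil$ steps. Paths that stay in $\{|x|\le\sqrt d\}$ contribute at most $(1-c\Delta^2/d)^{1/h}\le e^{-c\rho^2d/8}$ to the affinity of the path laws, and hence to their overlap $\int\min(dP^+,dP^-)$. The other paths have probability at most $e^{-p}$, by Lemma B.1, (1) and a union bound. Total variation is one minus the overlap. ∎

### C.3 Proof of Theorem 4.5

Consider two runs on $f$ with the same directions, currently at distance $u$. Before projection, their next difference has mean of norm at most $(1-h)u$. By (3), its variance is at most $3\kappa^2h\nu u^2$. So the mean squared distance contracts by a factor $1-h$ per step.

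The chain is therefore a strict contraction in the 2-Wasserstein metric and has a stationary law. Let $x_\infty$ have this law. By Lemma B.1, $\mathbb E|x_\infty-\bar x|^2\lesssim\nu d$, and there is a coupling with
$$\mathbb E|x_T-x_\infty|^2\le4e^{3p-hT}d\le\nu d/\kappa.\tag{16}$$
Expand the squared distance to $\bar x$ over one stationary step. Nonexpansiveness of the projection and convexity give
$$\mathbb E\bar f(x_\infty)-\bar f(\bar x)\le\mathbb E\langle\nabla\bar f(x_\infty),x_\infty-\bar x\rangle\le\tfrac h2\,\mathbb E|\phi_{x_\infty}(Z)Z|^2.\tag{17}$$

To bound the right side, fix $x$. Put $K=(1+\omega)d$ and $F(z)=\phi_x(z)-\langle\nabla f(x),z\rangle$. The function $F$ is nonnegative and $K$-smooth, so $|\nabla F|^2\le2KF$ and $\sqrt F$ is $\sqrt{K/2}$-Lipschitz. By (2), $\mathbb EF(Z)\le K/2$. Lemma A.1 then gives $\|F(Z)\|_4\le CK$.

Also, $|\nabla\bar f(x)-\nabla f(x)|=|\mathbb E\nabla F(Z)|\le K$. Hence $\|\phi_x(Z)\|_4\le C(K+\kappa|x-\bar x|)$. By Cauchy–Schwarz, the right side of (17) is at most
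$$Chd\big(K^2+\kappa^2\,\mathbb E|x_\infty-\bar x|^2\big)\le C(1+\omega)^2\nu d.$$

The function $\sqrt{\bar f-\bar f(\bar x)}$ is $\sqrt{\kappa/2}$-Lipschitz, so (16) transfers this bound to $x_T$. By (2) and $(2+\omega)\nu\le1$,
$$\mathbb Ef(x_T)-\min f\le C(1+\omega)^2\nu d+\omega d/2\le Cd(\nu+\omega).$$
Multiplying by $\mu\xi^2=32L^2/(\mu n^2\rho^2\nu)$ returns to the original units and proves the theorem. ∎
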